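# An Elementary Hardness Proof for Partial Revelation Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer of information wants a payment scheme that makes the seller do the work and report truthfully, although the seller's beliefs depend on a secret. Zohar and Rosenschein proved that deciding whether a reusable scheme can succeed with a given probability is NP-complete. They also proved that, unless P = NP, the best success probability cannot be approximated within any constant factor in polynomial time. Their proof uses the inapproximability of Independent Set, and hence the theory of probabilistically checkable proofs (PCPs).

We give a short proof of this theorem in which the only hardness result used is the NP-completeness of Partition. The approximation gap comes from a Vandermonde determinant, and the hard instances have only four possible reports. As usual, the input probabilities are rational numbers written in binary.

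## 1 Introduction

"Trust, but verify" is difficult advice for a buyer of expert opinion. The buyer usually sees only a later event that is correlated with the expert's findings. Payments that depend on this event can make honesty profitable, but the right payments depend on what the expert believes. If a secret influences those beliefs, no single scheme need work in every case, and the buyer looks for one that works as often as possible.

Zohar and Rosenschein [1, Proposition 5] showed that this design problem is NP-complete and, unless P = NP, hard to approximate within any constant. Their argument has two layers: a reduction from Independent Set, and a deep theorem that supplies the approximation gap for Independent Set [2]. We replace both layers with one elementary reduction.

### 1.1 An Example Scenario

A farmer hires an agronomist to test a field, and pays according to the report and the eventual harvest. The test takes effort, so the agronomist may be tempted to guess. She also knows privately which pests are active this year, and this affects the harvest she expects from each kind of soil. The farmer wants to maximize the probability, over this secret, that she accepts the job, runs the test, and reports whatever she finds.

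### 1.2 Contribution

1. We prove the theorem of [1] by a deterministic reduction from Partition, with four possible reports. Besides the NP-completeness of Partition, the proof uses only linear algebra, Bertrand's postulate and, for membership in NP, linear programming. It needs no earlier inapproximability result and no gap amplification.

2. Two companion claims of [1] also receive short direct proofs: the problem is at least as hard to approximate as Independent Set when the number of reports is unrestricted, and its single-use variant is NP-complete. The main proof uses neither.

### 1.3 Structure of the paper

Section 2 reviews earlier work and proves a fact about quadratic polynomials. Section 3 defines the model and shows how a payment scheme can be made to fit affine functions to data. Section 4 combines these to prove the theorem, and Section 5 concludes. The companion claims are proved in the appendices.

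## 2 Background

### 2.1 Related Work

The model, the theorem, and the view of truth-telling as linear separation come from [1] and its conference version [3]. We know of no other proof of the theorem.

Maximizing the number of satisfied linear equations over the rationals is close to the fitting problem we use. Amaldi and Kann [4] and Feige and Reichman [5] showed that it is hard to approximate, using PCP-based results. Replacing a data point by two nearby points with opposite labels is a known way to turn fitting into separation; see, for example, [6].

Approximation gaps have been obtained without PCPs before. Håstad, Phillips and Safra [7] did so for quadratic equations. The work closest in method to ours is that of Bhattiprolu, Guruswami, Lee and Ren [8] on sparse vectors, which linearizes quadratic equations and uses a code to force rank-one solutions. Checking a quadratic function against a product of linear ones is also familiar from [9]. We use these ideas, but none of these theorems.

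Our test points combine two classical devices: Erdős's reduction of a polynomial curve modulo a prime (see [10]), and exponents with distinct pairwise sums, in the manner of Erdős and Turán [11].

### 2.2 Test Points for Quadratic Polynomials

We need many points with small integer coordinates, such that any $m$ of them determine a quadratic polynomial. For $n\ge2$ put
$$e_i=i+3ni^2\quad(0\le i\le n),\qquad m=2e_n+1 .$$
For a prime $q\ge m$ and $t\in\{0,\dots,q-1\}$, define
$$a(t)=(t^{e_1}\bmod q,\ \dots,\ t^{e_n}\bmod q)\in\{0,\dots,q-1\}^n .$$

**Proposition 1.** *Let $F$ be a real polynomial of degree at most two in $a_1,\dots,a_n$. If $|F(a(t))|<\eta$ for $m$ distinct values of $t$, then every coefficient of $F$ has absolute value less than $m!\,q^{2m}\eta$.*

*Proof.* With $a_0=1$, the possible monomials are $a_ia_j$ for $0\le i\le j\le n$. Let $N$ be their number. The sums $e_i+e_j$ lie in $\{0,\dots,m-1\}$. They are distinct, because division by $3n$ recovers $i^2+j^2$ and $i+j$, which determine $\{i,j\}$.

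Evaluate the monomials at the $m$ given points. Modulo $q$, the resulting integer matrix consists of $N$ distinct columns of the invertible Vandermonde matrix $(t^k)_{t,\,0\le k<m}$. Hence some $N$ of its rows have a determinant that is nonzero modulo $q$, and therefore at least $1$ in absolute value. The entries are at most $q^2$, so Cramer's rule shows that each coefficient has absolute value less than $N!\,q^{2(N-1)}\eta\le m!\,q^{2m}\eta$. □

## 3 The Elicitation Scenario

An instance consists of finite sets $\Omega,X,S$, an explicit table of rational probabilities $p_{\omega,x,s}$, and a rational cost $c\ge0$. The seller sees the secret $s$ for free and can learn the value $x$ at cost $c$. She then makes a report $x'\in X$. The buyer observes the outcome $\omega$ and pays $u_{\omega,x'}\in\mathbb R$. We write $p_s=\sum_{\omega,x}p_{\omega,x,s}$.

### 3.1 The Requirements from the Mechanism

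Following [1], a payment scheme $u$ is *proper for the secret $s$* if it meets three conditions.

1. **Truth Telling.** For all $x\ne x'$,
$$\sum_\omega p_{\omega,x,s}(u_{\omega,x}-u_{\omega,x'})>0. \tag{1}$$
2. **Individual Rationality.**
$$\sum_{\omega,x}p_{\omega,x,s}\,u_{\omega,x}>c\,p_s. \tag{2}$$
3. **Investment.** For all $x'$,
$$\sum_{\omega,x}p_{\omega,x,s}\,u_{\omega,x}-c\,p_s>\sum_{\omega,x}p_{\omega,x,s}\,u_{\omega,x'}. \tag{3}$$

The *confidence* of $u$ as a reusable mechanism is the total probability of the secrets for which it is proper.

### 3.2 A Geometric Interpretation

Expected payment is an affine function of the seller's belief. If we place the beliefs for two values just above and just below a data point, truth-telling forces a hyperplane to pass between them. With four values we can impose two such conditions for each secret.

**Proposition 2.** *Suppose we are given a finite nonempty set $S$, a rational $\delta>0$, and data $(\phi_j(s),y_j(s))\in\mathbb Z^{d_j}\times\mathbb Z$ for $s\in S$ and $j=1,2$. In polynomial time we can construct an instance with $|X|=4$, $c=1$ and a uniform secret in $S$ that has the following property. For every $W\subseteq S$, some scheme is proper for all of $W$ if and only if there are affine functions $f_j:\mathbb R^{d_j}\to\mathbb R$ with*
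$$|f_j(\phi_j(s))-y_j(s)|<\delta\qquad(s\in W,\ j=1,2). \tag{4}$$

*Proof.* Let $X=\{1,2\}\times\{-1,1\}$, and let $\Omega$ be a disjoint union of sets $\Omega_1,\Omega_2$ with $|\Omega_j|=d_j+2$. Let $B$ be the largest absolute value of a coordinate of the points $(\phi_j(s),y_j(s)\pm\delta)$.

For $v\in\mathbb R^{d_j+1}$, define $\pi_j(v)\in\mathbb R^{\Omega_j}$ as follows. Its first $d_j+1$ coordinates are $(B+v_i)/(2B(d_j+1))$, and its last coordinate makes the sum $1$. Then $\pi_j$ is an affine bijection onto the hyperplane of vectors with sum $1$. As $\vec u$ ranges over $\mathbb R^{\Omega_j}$, the functions $v\mapsto\pi_j(v)\cdot\vec u$ are therefore exactly the affine functions of $v$.

Draw $s$ and $x=(j,\epsilon)$ uniformly and independently. Then draw $\omega\in\Omega_j$ from
$$\pi_j\big(\phi_j(s),\ y_j(s)+\epsilon\delta\big),$$
which is a probability vector by the choice of $B$.

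Suppose a scheme is proper for all of $W$, which we may assume is nonempty. At belief $\pi_j(\phi,y)$, the expected advantage of report $(j,1)$ over report $(j,-1)$ has the form $\lambda y-h(\phi)$, with $h$ affine. For $s\in W$, truth-telling gives
$$\lambda(y_j(s)-\delta)<h(\phi_j(s))<\lambda(y_j(s)+\delta).$$
Thus $\lambda>0$, and $f_j=h/\lambda$ satisfies (4).

Conversely, assume (4). Pay report $(j,\epsilon')$ nothing outside $\Omega_j$. On $\Omega_j$, choose its payments so that their expectation at belief $\pi_j(\phi,y)$ is $2\epsilon'(y-f_j(\phi))/\delta$.

Condition on a secret $s\in W$, and put $r_j=(y_j(s)-f_j(\phi_j(s)))/\delta\in(-1,1)$. When $x=(j,\epsilon)$, the truth earns $2(1+\epsilon r_j)>0$ in expectation. The report $(j,-\epsilon)$ earns the negative of this, and the other two reports earn $0$. This gives (1). Averaged over $x$, the truth earns $2>c$, which gives (2). A fixed guess $(j,\epsilon')$ earns $\epsilon' r_j<1=2-c$ on average, which gives (3). □

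## 4 Complexity of Reusable Mechanism Design

**Proposition 3 (main theorem).** *It is NP-complete to decide whether some reusable mechanism has confidence above a given rational threshold. Unless P = NP, there is no constant $K$ for which a polynomial-time algorithm always finds a mechanism with at least $1/K$ of the optimal confidence. Both statements hold even when $|X|=4$, $c=1$ and the secret is uniform.*

*Proof.* Membership in NP is shown as in [1]. Guess a set of secrets whose probability exceeds the threshold. For these secrets, conditions (1)–(3) form a rational system $Au>\beta$. It is feasible exactly when the linear program $\max\{\tau: Au\ge\beta+\tau\mathbf 1,\ \tau\le1\}$ has a positive value.

For hardness we reduce from Partition, which is NP-complete [12]: given positive integers $w_1,\dots,w_n$ with $n\ge2$, decide whether $\sigma\cdot w=0$ for some $\sigma\in\{-1,1\}^n$.

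The idea is that a secret names a test point $a$ and a guess $b$ for $\sigma\cdot a$. The first fitting condition asks that $b$ be an affine function of $a$. The second asks that $b^2-\sum_i a_i^2$ be a quadratic with no square terms. Together they force the linear coefficients to be close to $\pm1$.

Fix an integer $K\ge1$. Take $m$ from Section 2.2 and a prime $q$ with $Km<q\le2Km$, which exists by Bertrand's postulate. Set
$$S=\{(t,b)\in\mathbb Z^2:\ 0\le t<q,\ |b|\le nq\},\qquad \delta=\frac1{4nq\cdot m!\,q^{2m}\sum_iw_i}.$$
For $s=(t,b)$, writing $a=a(t)$, define
$$\begin{aligned}
\phi_1(s)&=(w_na_i-w_ia_n)_{1\le i<n}, &\qquad y_1(s)&=b,\\
\phi_2(s)&=(a_ia_k)_{1\le i<k\le n}, & y_2(s)&=b^2-\textstyle\sum_i a_i^2 .
\end{aligned}$$
Apply Proposition 2 to these data. For fixed $K$ the construction takes polynomial time, since $m,q=O(n^3)$ and $\delta$ has polynomially many bits.

The $n-1$ forms $w_na_i-w_ia_n$ are linearly independent and vanish at $a=w$, so they span the forms $z\cdot a$ with $z\cdot w=0$. Hence some scheme is proper for all of $W\subseteq S$ exactly when there are real polynomials
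$$P(a)=z_0+z\cdot a\quad\text{with } z\cdot w=0,\qquad Q(a)=\gamma_0+\sum_{i<k}\gamma_{ik}a_ia_k,$$
such that every $(t,b)\in W$ satisfies
$$|P(a(t))-b|<\delta,\qquad \Big|Q(a(t))+\sum_i a_i(t)^2-b^2\Big|<\delta. \tag{5}$$

1. **If a partition exists, some scheme is proper for $q$ secrets.**

   Let $\sigma\in\{-1,1\}^n$ satisfy $\sigma\cdot w=0$. Take $P=\sigma\cdot a$ and $Q=2\sum_{i<k}\sigma_i\sigma_ka_ia_k$. Both errors in (5) are zero for each of the $q$ secrets $(t,\sigma\cdot a(t))$.

2. **If some scheme is proper for $m$ secrets, a partition exists.**

   Take $P,Q$ satisfying (5) for these secrets. Since $\delta<1/2$, the first inequality determines the integer $b$ from $t$, so the $m$ secrets have distinct values of $t$. At each of them, the polynomial $F=P^2-Q-\sum_i a_i^2$ satisfies
   $$|F(a(t))|<|P(a(t))^2-b^2|+\delta\le\delta(2nq+1)+\delta\le4nq\,\delta .$$
   The coefficient of $a_i^2$ in $F$ is $z_i^2-1$. Let $\sigma_i\in\{-1,1\}$ be nearest to $z_i$. By Proposition 1 and the choice of $\delta$,
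   $$|z_i-\sigma_i|=\big||z_i|-1\big|\le|z_i^2-1|<\frac1{\sum_k w_k}.$$
   Therefore $|\sigma\cdot w|=|(\sigma-z)\cdot w|<1$. As $\sigma\cdot w$ is an integer, it is zero.

The optimal confidence thus exceeds $Km/|S|$ if a partition exists, and is at most $(m-1)/|S|$ otherwise. The threshold $(m-\frac12)/|S|$ gives NP-hardness, whether "above" is read strictly or not.

Moreover, a mechanism within a factor $K$ of optimal exceeds this threshold exactly when a partition exists. Its confidence can be computed in polynomial time from (1)–(3), so finding such a mechanism in polynomial time would imply P = NP. □

## 5 Conclusions

The inapproximability of reusable mechanism design has an elementary cause. A solution to Partition yields a scheme that is proper for $q$ secrets, while any scheme that is proper for $m$ secrets already yields a solution. Since $m$ does not depend on $q$, choosing a larger prime widens the gap.

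The reduction uses beliefs that are exponentially close to one another, so it relies on the binary encoding of the input. The reduction in Appendix A needs only small numbers, but, like the original, it takes its approximation gap from Independent Set.

## A Hardness Relative to Independent Set

The following reduction keeps the idea of [1] that adjacent vertices demand different reports at the same belief. Making the outcome a function of $x$ and $s$ removes the normalized payment vectors and the case analysis of that proof.

**Proposition 4.** *Given a simple graph $G=(V,E)$ with $n\ge2$ vertices, we can construct in polynomial time an instance with $X=S=V$ and a uniform secret, such that some scheme is proper for all of $W\subseteq V$ if and only if $W$ is independent.*

*Proof.* Let $\Omega=V\cup E$ and $c=1$. Draw $x$ and $s$ uniformly and independently from $V$. The outcome is the edge $\{x,s\}$ if it exists, and the vertex $x$ otherwise.

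1. **No scheme is proper for both ends of an edge $e=\{s,t\}$.** Truth-telling requires $u_{e,t}>u_{e,s}$ under secret $s$, and the reverse under secret $t$.

2. **Some scheme is proper for all of an independent set $W$.** Label each vertex by itself, and each edge by an endpoint outside $W$. Pay $3$ if the report equals the label of the outcome, and $0$ otherwise. For $s\in W$ this label is always $x$. The truth therefore earns $3>c$, a lie earns $0$, and a fixed guess earns $3/n<3-c$ on average. □

For every fixed $0<\varepsilon<1$, approximating the maximum independent set within a factor $n^{1-\varepsilon}$ is NP-hard [2, 13]. The design problem, with $|X|$ unrestricted, is therefore NP-hard to approximate within $|S|^{1-\varepsilon}$.

## B Hardness of Single-Use Mechanism Design

Call a state $(x,s)$ *truthful* if (1) holds there for all $x'\ne x$. As in [1], the *single-use confidence* of a scheme is the probability of a truthful state. The proof below combines the two dedicated outcomes of [1] with a standard encoding of covering problems by halfspaces (compare [14]).

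**Proposition 5.** *It is NP-complete to decide whether some scheme has single-use confidence above a given rational threshold, even when $|X|=2$.*

*Proof.* For membership in NP, guess the truthful states and solve a linear program as in Section 4.

For hardness we reduce from Independent Set, which is NP-complete [12]: given a graph $G=(V,E)$ and an integer $k$, decide whether its independence number $\alpha$ is at least $k$. Let $S=V\cup E$, $X=\{0,1\}$ and $\Omega=V\cup\{*_0,*_1\}$, with $x$ and $s$ uniform and independent. In state $(1,v)$ with $v\in V$, the outcome is $v$. In state $(0,e)$ with $e\in E$, it is a uniformly chosen endpoint of $e$. In each of the remaining $|S|$ states it is $*_x$.

Put $z_\omega=u_{\omega,1}-u_{\omega,0}$. State $(1,v)$ is truthful exactly when $z_v>0$, and state $(0,\{v,v'\})$ exactly when $z_v+z_{v'}<0$.

1. **Some scheme has $|S|+|E|+\alpha$ truthful states.** Set $z=1$ on $*_1$ and on a maximum independent set, and $z=-2$ elsewhere.

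2. **No scheme has more.** Suppose $U=\{v\in V:z_v>0\}$ spans $\ell$ edges. The states $(0,e)$ of these edges are not truthful, so at most $|S|+|E|+|U|-\ell$ states are. Deleting an endpoint of each such edge from $U$ leaves an independent set, so $|U|-\ell\le\alpha$.

The threshold $(|S|+|E|+k-\frac12)/(2|S|)$ can therefore be exceeded exactly when $\alpha\ge k$. □

## References

[1] A. Zohar, J. S. Rosenschein, Mechanisms for information elicitation, Artificial Intelligence 172 (2008) 1917–1939.

[2] J. Håstad, Clique is hard to approximate within $n^{1-\epsilon}$, Acta Mathematica 182 (1999) 105–142.

[3] A. Zohar, J. S. Rosenschein, Mechanisms for partial information elicitation: The truth, but not the whole truth, in: AAAI'06, 2006, pp. 734–739.

[4] E. Amaldi, V. Kann, The complexity and approximability of finding maximum feasible subsystems of linear relations, Theoretical Computer Science 147 (1995) 181–210.

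[5] U. Feige, D. Reichman, On the hardness of approximating Max-Satisfy, ECCC Report TR04-119 (2004).

[6] A. Munteanu, S. Omlor, J. M. Phillips, Hardness of high-dimensional linear classification, arXiv:2603.19061 (2026).

[7] J. Håstad, S. Phillips, S. Safra, A well-characterized approximation problem, Information Processing Letters 47 (1993) 301–305.

[8] V. Bhattiprolu, V. Guruswami, E. Lee, X. Ren, Inapproximability of finding sparse vectors in codes, subspaces, and lattices, arXiv:2410.02636.

[9] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998) 501–555.

[10] K. F. Roth, On a problem of Heilbronn, Journal of the London Mathematical Society 26 (1951) 198–204.

[11] P. Erdős, P. Turán, On a problem of Sidon in additive number theory, and on some related problems, Journal of the London Mathematical Society 16 (1941) 212–215.

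[12] R. M. Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, 1972, pp. 85–103.

[13] D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, Theory of Computing 3 (2007) 103–128.

[14] K.-U. Höffgen, H.-U. Simon, K. S. Van Horn, Robust trainability of single neurons, Journal of Computer and System Sciences 50 (1995) 114–125.
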